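# SEAL: Simultaneously optimal multi-armed and linear contextual bandits without a condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits with $K$ arms, dimension $d$ and horizon $n$, where the rewards may turn out not to depend on the contexts. The OSOM algorithm of Chatterji, Muthukumar and Bartlett has logarithmic regret when the contexts are irrelevant. Its stated regret otherwise is $\widetilde O(\sqrt{(K+\varrho d)n})$, where $\varrho$ is a sub-Gaussian condition number that can be arbitrarily large. We keep the logarithmic guarantee and drop every assumption on the spectrum of the covariance. For exogenous contexts we replace $\varrho d$ by $d+\sqrt d\min\{\varrho,K,d\}$, and obtain a problem-dependent bound in the contextual regime as well. When the law of the contexts may depend on past play, our method is minimax optimal up to logarithmic factors for all $K$ and $d$, once $n\ge\max\{K,d^6\}$.

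## 1 Introduction

A learner who is shown side information rarely knows in advance whether it is worth using. Suppose that arm $i\in[K]$ yields the reward
$$g_{i,t}=\mu_i+\langle\theta^*,\alpha_{i,t}\rangle+\eta_{i,t}$$
in round $t$, where $\mu_i$ is a bias, $\alpha_{i,t}\in\mathbb R^d$ is an observed context and $\eta_{i,t}$ is noise. If $\theta^*=0$, ignoring the contexts gives regret of order $\sum_i\log(n)/\Delta_i$, where the $\Delta_i$ are the gaps between the biases. If $\theta^*\neq0$, ignoring them can give linear regret.

Chatterji, Muthukumar and Bartlett [CMB20] designed OSOM to serve both cases. They assume centered contexts that are sub-Gaussian with variance proxy $\rho_{\max}$ and share a covariance $\Sigma\succeq\rho_{\min}I$. Their Theorem 3 states logarithmic regret when $\theta^*=0$, and otherwise
$$\widetilde O\Big(\sqrt{(K+\varrho d)\,n}\Big),\qquad \varrho:=\rho_{\max}/\rho_{\min}.\tag{1}$$
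The algorithm takes $\rho_{\min}$ and $\rho_{\max}$ as inputs. One redundant feature makes (1) vacuous. Even for contexts uniform on $\{\pm e_1,\dots,\pm e_d\}$, which are isotropic, $\varrho\ge d/(2\log 2d)$, so (1) is of order $d\sqrt n$. This leads to our question:

*Can logarithmic regret on multi-armed instances be combined with minimax regret on contextual instances, whatever the conditioning of the contexts?*

### 1.1 Our contributions

Our algorithm, SEAL (Successive Elimination with Audits by Leverage), needs neither $\rho_{\min}$ nor $\rho_{\max}$. It allows a singular covariance and dependence between the contexts of different arms. Its regret is $O(\sum_i\log(Kdn/\delta)/\Delta_i)$ when $\theta^*=0$. For general $\theta^*$ we prove the following.

1. For exogenous contexts, (1) improves to
$$\widetilde O\Big(\sqrt{\big(K+d+\sqrt d\,\min\{\varrho,K,d\}\big)\,n}\Big).\tag{2}$$
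This is the optimal rate $\sqrt{(K+d)n}$ if $\varrho\le\sqrt d$, if $K\le\sqrt d$, or if $K\ge d^{3/2}$. It is always within a factor $d^{1/4}$ of that rate, up to logarithms.
2. The same run has polylogarithmic regret on contextual instances with a gap. Whether this is possible was left open in [CMB20].
3. If the law of the contexts may depend on past play, SEAL with a suitable contextual subroutine attains the minimax regret up to logarithms, for all $K$ and $d$ and long enough horizons.

The method has two parts. A test on context-blind pulls confines $\theta^*$ to a small ellipsoid, at a cost of at most about $\sqrt{K\sqrt d\,n}$. That is too much when $K\gg d$, because among many arms some arm often has an extreme context. We therefore also *audit* arms, with probability proportional to the leverage of their current context. The ellipsoid is small enough that the audits fit within the logarithmic budget.

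### 1.2 Related work

Foster, Krishnamurthy and Luo [FKL19] brought to bandit model selection the fact that a linear signal can be detected from order $\sqrt d$ samples; see also [KV18]. Our first test rests on this idea. They use forced exploration and obtain $n^{2/3}$ regret.

Muthukumar and Krishnamurthy [MK22] remove eigenvalue conditions by thresholding the covariance, and our ridge term plays the same role. In that case their regret is polynomial in $n$ on multi-armed instances. Their logarithmic guarantee needs an eigenvalue lower bound for every arm. The norm-adaptive method of [GSR21] also needs such a bound. For general policy classes, model selection at the optimal rates is impossible [MZ21].

Jin [Jin26] determined, up to logarithms, the minimax regret of linear bandits with unrestricted adaptive action sets. It is $K^{1/4}\sqrt{dn}$ for $K\le d$. Our lower bound uses that paper's idea of hiding one arm that is correlated with the learner's estimation error. What we add is a version with centered contexts and a fixed isotropic covariance.

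We also borrow successive elimination [EMM06], the re-sampling of discarded arms [BS12, AGO19], and leverage sampling [DMM06]. Enumerating the correction sequences of an online learner goes back to [BPS09], and [Jin26] uses it to minimize regret. We use it to build a test.

## 2 Problem statement

**Notation and definitions.** We write $\|v\|$ for the Euclidean norm and $\|v\|_V^2=v^\top Vv$. The letters $C,c$ denote positive absolute constants. We fix $K\ge2$ and $\delta\in(0,1)$, and set
$$\ell:=20\log(2Kdn/\delta).$$
The notation $\widetilde O$ hides powers of $\ell$.

### 2.1 Setup

In round $t\in[n]$ the learner sees $\alpha_{1,t},\dots,\alpha_{K,t}$, plays $A_t$ and observes $g_{A_t,t}$. We assume that $|\mu_i|$, $\|\theta^*\|$ and $\|\alpha_{i,t}\|$ are at most $1$. Let $\mathcal F_{t-1}$ contain everything that happened before round $t$, and let $\mathbb E_{t-1}$ be the corresponding conditional expectation.

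The noise variables are i.i.d., centered and $1$-sub-Gaussian. Those of round $t$ are independent of $\mathcal F_{t-1}$ and of the current contexts. For a noise level $\sigma>1$, divide the rewards by $\sigma$.

For unknown, possibly singular matrices $\Sigma_i$ and a known $\chi\ge1$, the contexts satisfy
$$\mathbb E_{t-1}[\alpha_{i,t}]=0,\qquad \mathbb E_{t-1}[\alpha_{i,t}\alpha_{i,t}^\top]=\Sigma_i,\qquad \Sigma_i\preceq\chi\Sigma_{i'}\quad\text{for all }i,i',t.\tag{3}$$
The setting of [CMB20], and of our introduction, is $\chi=1$. Subject to (3), the law of the contexts may depend on the past. We call the contexts *exogenous* if their whole sequence is independent of the noise and of the learner's coins.

Let $\kappa$ be the smallest number such that
$$\mathbb E_{t-1}\max_i\langle v,\alpha_{i,t}\rangle^2\le\kappa\min_i v^\top\Sigma_iv\qquad\text{for all }v,t.$$
The learner does not know $\kappa$. We have
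$$\kappa\le\min\{\chi K,\ 4\varrho\log(2K)\}.\tag{4}$$
The first bound replaces the maximum by a sum. The second follows from Jensen's inequality, since $\mathbb Ee^{X^2/(4v)}\le\sqrt2$ when $X$ has variance proxy $v$.

**Simple Model.** Here $\theta^*=0$. With $\Delta_i:=\max_{i'}\mu_{i'}-\mu_i$, the regret is $R^s_n:=\sum_t\Delta_{A_t}$.

**Complex Model.** Here $\theta^*$ is arbitrary. Keep the definition of $\Delta_i$, and put
$$f_{i,t}:=\langle\theta^*,\alpha_{i,t}\rangle,\qquad \mathrm{reg}_t:=\max_i(f_{i,t}-\Delta_i)+\Delta_{A_t}-f_{A_t,t},\qquad R_n^c:=\sum_t\mathrm{reg}_t .$$
The instance has *gap* $\Delta_c$ if, in every round, each suboptimal arm trails the best mean reward by at least $\Delta_c$.

## 3 Construction of Confidence Sets

The algorithm runs in stages $r=0,1,\dots$, with active sets $[K]=B_0\supseteq B_1\supseteq\cdots$. Stage $r$ has a schedule of three *blocks*. Each block cycles $2^r$ times through $B_r$, so it has $N_r:=2^r|B_r|$ pulls. These pulls are *blind*: neither the arm nor the decision to make the pull depends on the current contexts. At most $\ell$ stages are started, and $N_r\le2N_{r-1}$.

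Let $\hat\mu_{i,r}$ be the average reward of arm $i$ in the first block. Define
$$h_r:=16\sqrt{\ell/2^r},\qquad B_{r+1}:=\Big\{i\in B_r:\ \hat\mu_{i,r}\ge\max_{i'\in B_r}\hat\mu_{i',r}-\tfrac54h_r\Big\}.\tag{5}$$

**Lemma 1.** *Under either model, with probability at least $1-2K\ell e^{-\ell}$, all the estimates satisfy $|\hat\mu_{i,r}-\mu_i|\le h_r/8$. On this event, $\Delta_i\le3h_r$ for $i\in B_r$, and $\Delta_i>h_r$ for $i\in B_r\setminus B_{r+1}$.*

Let $\hat\Sigma_r$ be the average of $\alpha\alpha^\top$ over the contexts played in the first block. Let $b_r$ and $b_r'$ be the averages of $g\alpha$ over the second and third blocks. Set
$$\lambda_r:=\frac{10\ell}{N_r},\qquad W_r:=(\hat\Sigma_r+\lambda_rI)^{-1},\qquad \varepsilon_r:=6\sqrt{\frac{\ell}{N_r}},\qquad D_r:=15d^{1/4}\varepsilon_r .$$
The first test is the condition
$$b_r^\top W_rb_r'\le2\varepsilon_r\|b_r\|_{W_r}.\tag{A}$$

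**Lemma 2.** *With probability at least $1-18d\ell e^{-\ell}$, every completed stage $r$ satisfies:*

1. *$\operatorname{tr}(W_r\Sigma_i)\le2\chi d$ for all $i$;*
2. *if $\theta^*=0$, then (A) holds;*
3. *if (A) holds, then $\|\theta^*\|_{W_r^{-1}}\le D_r$ and $\min_i\theta^{*\top}\Sigma_i\theta^*\le D_r^2$.*

Both lemmas are proved in Appendix A.

## 4 Algorithm and main result

In a round $t$ of stage $r\ge1$, for each *scale* $j<r$ and each arm $i\in B_j$, define
$$x^{j}_{i,t}:=\frac{D_{r-1}}{h_j}W_{r-1}^{1/2}\alpha_{i,t},\qquad q^{j}_{i,t}:=\frac{\|x^j_{i,t}\|^2}{\chi d^{3/2}\ell^2}.\tag{6}$$
We have $\|x^j_{i,t}\|^2\le D_{r-1}^2/(\lambda_{r-1}h_j^2)\le dn$. A *level* is a power of two $M\in[1,2dn]$. There are at most $\ell$ levels.

**Algorithm 1: SEAL.** The inputs are $n,\delta,\chi$ and a contextual bandit algorithm $\mathcal A$. In each round $t$ of stage $r$, let $I_t$ be the next arm on the schedule, and toss a fair coin.

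1. On heads, make the blind pull of $I_t$ and advance the schedule.
2. On tails, if $r\ge1$, draw $j$ uniformly from $\{0,\dots,r-1\}$. If $\sum_{i\in B_j}q^j_{i,t}\le1$, select arm $i\in B_j$ with probability $q^j_{i,t}$ and play it. This is an *audit at scale $j$*.
3. On tails with no audit, play $I_t$, discard the reward and do not advance the schedule.
4. After an audit, raise the alarm if (B) below fails. When the schedule ends, raise the alarm if (A) fails. If (A) holds, form $B_{r+1}$ by (5) and start the next stage.
5. After an alarm, run a fresh copy of $\mathcal A$ for all remaining rounds.

To define (B), fix a scale $j$ and a level $M$. List in order the audits of the current stage at scale $j$ whose vector in (6) has squared norm at most $M$. Write $x_k,i_k,g_k$ for the vector, arm and reward of the $k$th entry.

A *script* is a sequence $\omega\in\{-1,0,1\}^n$ with at most $16M$ nonzero entries. It determines vectors and signs
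$$v_k:=\frac1{4M}\sum_{k'<k}\omega_{k'}x_{k'},\qquad s_k:=\operatorname{sign}\langle v_k,x_k\rangle\cdot\mathbb I\big[\omega_k=0,\ |\langle v_k,x_k\rangle|\ge\tfrac34\big].$$
The second test requires that, for every scale, level and script,
$$\sum_k\Big(s_k(g_k-\hat\mu_{i_k,j})-|s_k|\frac{h_j}4\Big)\le\frac{136M\ell}{h_j}.\tag{B}$$
A script guesses the corrections that a perceptron would make while learning $\theta^*$. The correct guess selects, with the right sign, nearly all audits whose context matters at scale $h_j$.

Let $\tau$ be the round of the alarm, with $\tau=n$ if there is none. Put
$$\mathcal W:=K+\sqrt d\,\min\{\kappa,\chi d\}.$$

**Theorem 3.** *With probability at least $1-\delta$, SEAL satisfies the following.*

*(a) Under the Simple Model, no alarm is raised, and*
$$R_n^s\le C\sum_{i:\Delta_i>0}\frac{\log(2Kdn/\delta)}{\Delta_i}.$$

*(b) Under the Complex Model, $\sum_{t\le\tau}\mathrm{reg}_t^2\le C\ell^8\,\mathcal W$.*

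*(c) Under the Complex Model with exogenous contexts, if $\mathcal A$ is the algorithm of Lemma 8, then*
$$R_n^c\le C\ell^4\sqrt{(d+\mathcal W)\,n}.$$
*If the instance has gap $\Delta_c$, then also $R_n^c\le C\ell^8(d+\mathcal W)/\Delta_c$.*

Part (c) and (4) give (2). Parts (a) and (b) hold for every $\mathcal A$ and do not need exogenous contexts. The next theorem shows that, in this generality, the cost in (b) is within logarithms of what every learner must pay anyway.

Let $R_n^*$ be the minimax expected regret over all instances satisfying (3) with $\chi=1$. It imposes no special requirement on simple instances.

**Theorem 4.** *Let $\chi=1$ and $n\ge\max\{K,d^6\}$. Then*
$$R_n^*\ge\frac{c}{(\log 2d)^{1/4}}\sqrt{\big(K+d\sqrt{\min\{K,d\}}\big)\,n}.\tag{7}$$
*This holds even with standard Gaussian noise, conditionally independent arms, and covariance a positive multiple of $I$.*

*Consequently, if $\delta=1/n$ and $\mathcal A$ has worst-case expected regret at most $2R_n^*$, then SEAL satisfies Theorem 3(a) and, on every instance,*
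$$\mathbb E R_n^c\le C\log^5(2n)\,R_n^* .$$

**An explicit rate.** For $K\le d$ and standard Gaussian noise, the rate is $\widetilde\Theta(K^{1/4}\sqrt{dn})$. Indeed, [Jin26] achieves $\widetilde O(K^{1/4}\sqrt{dn})$ for adaptive features and a parameter in the unit ball. To apply that algorithm, first pull each arm $O(K\log n)$ times. With probability $1-1/n$ this gives $\hat\mu\in[-1,1]^K$ with $\|\hat\mu-\mu\|\le1$. Then use the features $(\alpha_{i,t},e_i,\hat\mu_i)/\sqrt3$, the parameter $(\theta^*,\mu-\hat\mu,1)/\sqrt3$, and the rewards $g/3$ plus independent $\mathcal N(0,8/9)$ noise.

**The scope of (1).** The assumptions of [CMB20] are written with conditional moments, and exogenous contexts are described there as a special case. For large $K=d$, our hard instances have $\varrho\le2$ and force regret $c\,d^{3/4}\sqrt n$. So no algorithm attains (1) if the law of the contexts may depend on past play, and (1) should be compared with Theorem 3(c). Lemma 7 of [CMB20] takes the played context to have covariance $\Sigma$. This need not hold once the arm is chosen after seeing the contexts.

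## 5 Analysis

We work on the intersection of four events. Let $\mathcal E_1$ and $\mathcal E_2$ be the events of Lemmas 1 and 2.

Let $\mathcal E_3$ be the event that, for every stage, scale, level, script and initial segment of the list,
$$\Big|\sum_ks_k\eta_k\Big|\le\frac{h_jP}{16}+\frac{136M\ell}{h_j},\qquad P:=\sum_k|s_k|.\tag{8}$$
Here $\eta_k$ is the noise in the $k$th entry. For a fixed script, $s_k$ is determined before $\eta_k$ is drawn. There are at most $(2n+1)^{16M}\le e^{16M\ell}$ scripts. Lemma 9(i) with $\gamma=h_j/8$ and $x=17M\ell$ therefore gives $\mathbb P(\mathcal E_3^c)\le2\ell^3e^{-\ell}$.

For a round $t\le\tau$ in a stage $r>j$, we use two terms.

- It is a *$j$-overflow* if $\sum_{i\in B_j}q^j_{i,t}>1$.
- It is a *$j$-spike* if $|f_{i,t}|\ge h_j$ for some $i\in B_j$. The first such arm is its *witness*. Its *level* is the least level $M$ with $\|x^j_{i,t}\|^2\le M$ for the witness $i$.

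Let $\mathcal E_4$ be the event that Lemma 9(ii) holds for the sequence $\max_if_{i,t}^2$ and for the indicators of the following, all set to zero after $\tau$:

- a blind pull in a given stage, and a blind pull of a given arm;
- an audit of a given arm, and an audit at a given scale;
- a $j$-overflow, for a given $j$;
- a $j$-spike of given stage and level whose witness is audited at scale $j$.

For the last family we condition on the current contexts as well as on $\mathcal F_{t-1}$. There are at most $2K+5\ell^3$ sequences in all. The four events thus hold together except with probability $30(K+d)\ell^3e^{-\ell}\le\delta/2$. We assume them from now on.

Each round is blind with probability $1/2$. So the number $n_r$ of rounds in stage $r$ satisfies
$$n_r\le12N_r+4\ell\le16\ell N_r,\qquad\text{and}\qquad n_r\le32\ell N_{r-1}\ \text{ if } r\ge1.\tag{9}$$
We have $D_{r-1}^2/h_j^2\le32\sqrt d\,2^j/N_{r-1}$. By Lemma 2(1), $\mathbb E_{t-1}q^j_{i,t}\le64\cdot2^j/(\ell^2N_{r-1})$. Summing over the rounds of all stages $r>j$ and using (9),
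$$\sum_{t}\mathbb E_{t-1}q^j_{i,t}\le2^{11+j}\qquad\text{for every }i\in B_j.\tag{10}$$
An audit at scale $j$ has conditional probability at most $\sum_{i\in B_j}\mathbb E_{t-1}q^j_{i,t}$. By Markov's inequality, so does a $j$-overflow. Hence
$$\#\{\text{audits at scale }j\}+\#\{j\text{-overflows}\}\le C(K2^j+\ell).\tag{11}$$

### 5.1 Regret under the simple model

**Lemma 5.** *If $\theta^*=0$, no alarm is raised.*

*Proof.* Condition (A) holds by Lemma 2(2). In (B), we have $g_k-\hat\mu_{i_k,j}=\eta_k+(\mu_{i_k}-\hat\mu_{i_k,j})$. By (8) and Lemma 1, the left side of (B) is at most
$$h_jP\big(\tfrac1{16}+\tfrac18-\tfrac14\big)+136M\ell/h_j\le136M\ell/h_j.\qquad\blacksquare$$

*Proof of Theorem 3(a).* Let $\Delta_i>0$, and let $r$ be the last stage started with $i\in B_r$. Lemma 1 gives $2^r\le2304\,\ell/\Delta_i^2$.

Arm $i$ has at most $6\cdot2^r$ blind pulls. By $\mathcal E_4$, it equals $I_t$ in at most $24\cdot2^r+4\ell$ rounds. It is audited only at scales $j\le r$, so by (10) and $\mathcal E_4$ it is audited at most $2^{13+r}+\ell$ times. Since $\Delta_i\le2$, it is played at most $C\ell/\Delta_i^2$ times in all. Multiply by $\Delta_i$ and sum over $i$. ∎

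### 5.2 Regret under the complex model

We show that few spikes are audited before the alarm, and deduce that few spikes occur.

Stage $r\ge1$ is reached only if (A) held in stage $r-1$. By Lemma 2(3), the vector $\vartheta:=W_{r-1}^{-1/2}\theta^*/D_{r-1}$ then satisfies
$$\|\vartheta\|\le1,\qquad\langle\vartheta,x^j_{i,t}\rangle=f_{i,t}/h_j.\tag{12}$$

**Lemma 6.** *The list for a given stage, scale $j$ and level $M$ has at most $34M2^j$ entries with $|\langle\vartheta,x_k\rangle|\ge1$.*

*Proof.* Delete the last entry. Condition (B) holds for the remaining list, because no alarm followed its last audit.

Define $\omega$ recursively. If $|\langle\vartheta-v_k,x_k\rangle|>1/4$, let $\omega_k$ be the sign of this inner product. Otherwise let $\omega_k=0$. When $\omega_k\ne0$,
$$\|\vartheta-v_{k+1}\|^2\le\|\vartheta-v_k\|^2-\frac1{8M}+\frac1{16M}.$$
As $\|\vartheta\|\le1$, this happens at most $16M$ times. So $\omega$ is a script, and (8) applies to it.

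Consider an entry with $\omega_k=0$. If $|\langle\vartheta,x_k\rangle|\ge1$, then $s_k\ne0$. If $s_k\neq0$, then $s_k\langle\vartheta,x_k\rangle\ge1/2$. By (12), Lemma 1 and (8), the left side of (B) is therefore at least
$$h_jP\big(\tfrac12-\tfrac18-\tfrac14-\tfrac1{16}\big)-136M\ell/h_j .$$
Now (B) gives $P\le4352M\ell/h_j^2=17M2^j$. The required count is at most $P+16M+1\le34M2^j$. ∎

**Lemma 7.** *The number of $j$-spikes is at most $C\ell^6(K+\chi d^{3/2})2^j$.*

*Proof.* Overflows are counted by (11). Fix a stage $r$ and a level $M$. Let $S$ be the number of $j$-spikes of that stage and level that are not $j$-overflows.

By (12), a witness has $\|x^j_{i,t}\|\ge1$, and so $\|x^j_{i,t}\|^2>M/2$. Given the contexts, it is audited at scale $j$ with probability
$$\frac{q^j_{i,t}}{2r}\ge\frac{M}{4\chi d^{3/2}\ell^3}.$$
Every such audit is counted in Lemma 6. By $\mathcal E_4$,
$$\frac{SM}{4\chi d^{3/2}\ell^3}\le68M2^j+2\ell .$$
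Thus $S\le C\chi d^{3/2}\ell^42^j$. The factor $M$ cancels, which is the reason for sampling by leverage. Sum over the at most $\ell^2$ pairs $(r,M)$. ∎

*Proof of Theorem 3(b).* Let $t\le\tau$ be a round of stage $r$. Let $j_t$ be the scale of its audit, or $j_t=r$ if there is none. Then $A_t\in B_{j_t}$, so $\Delta_{A_t}\le3h_{j_t}$. By (9) and (11),
$$\sum_{t\le\tau}h_{j_t}^2\le\sum_rn_rh_r^2+C\sum_j(K2^j+\ell)h_j^2\le CK\ell^3.\tag{13}$$

**Step (i)** *(The bound with $\kappa$).* We have $\mathrm{reg}_t\le3h_{j_t}+2\max_i|f_{i,t}|$. In stage $r\ge1$, Lemma 2(3) gives $\mathbb E_{t-1}\max_if_{i,t}^2\le\kappa D_{r-1}^2$. By $\mathcal E_4$ and (9),
$$\sum_{t\le\tau}\max_if_{i,t}^2\le2n_0+2\kappa\sum_{r\ge1}n_rD_{r-1}^2+\ell\le C\ell^3(K+\kappa\sqrt d).$$
With (13), this gives $\sum_{t\le\tau}\mathrm{reg}_t^2\le C\ell^3(K+\kappa\sqrt d)$.

**Step (ii)** *(The bound with $\chi d$).* Let $H_t$ be the largest $h_j$ for which $t$ is a $j$-spike, or $0$ if there is none. We claim that
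$$|f_{i,t}|\le\sqrt2\max\{h_j,H_t\}\qquad\text{for }j\le r,\ i\in B_j.\tag{14}$$
Suppose $|f_{i,t}|>\sqrt2h_j$, and let $j'$ be the least index with $h_{j'}\le|f_{i,t}|$. Then $j'<j$, and $j'\ge1$ because $h_0>1$. Since $i\in B_{j'}$, the round is a $j'$-spike. Hence $|f_{i,t}|<h_{j'-1}=\sqrt2h_{j'}\le\sqrt2H_t$, proving (14).

Next, every arm satisfies $f_{i,t}-\Delta_i\le\sqrt2\max\{h_r,H_t\}$. For $i\in B_r$ this is immediate from (14). Otherwise $i\in B_j\setminus B_{j+1}$ for some $j<r$, and $\Delta_i>h_j$. If $f_{i,t}>\Delta_i$, the round is a $j$-spike, so $H_t\ge h_j$ and (14) gives $f_{i,t}\le\sqrt2H_t$.

Applying (14) to $A_t$ as well, we obtain $\mathrm{reg}_t\le6\max\{h_{j_t},H_t\}$. By Lemma 7,
$$\sum_{t\le\tau}H_t^2\le\sum_jh_j^2\cdot C\ell^6(K+\chi d^{3/2})2^j\le C\ell^8(K+\chi d^{3/2}).$$
Add (13), and take the better of the two steps. ∎

After the alarm we may use SupLinUCB [Aue02, CLRS11]. Appendix A gives the standard argument in a form that covers the biases and squared regret.

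**Lemma 8.** *For exogenous contexts, a version of SupLinUCB has $\sum_t\mathrm{reg}_t^2\le C\ell^3(d+K)$ with probability at least $1-\delta/2$. With wider confidence intervals, the bound $C\ell^3(d+K)^2$ holds for arbitrary contexts.*

*Proof of Theorem 3(c).* Condition on $\mathcal F_\tau$ and on all the contexts. The later noise is still i.i.d., so Lemma 8 applies after $\tau$. With part (b), this gives $\sum_{t\le n}\mathrm{reg}_t^2\le C\ell^8(d+\mathcal W)$. The first claim follows by Cauchy–Schwarz. The second follows from $\mathrm{reg}_t\le\mathrm{reg}_t^2/\Delta_c$. ∎

The second half of Lemma 8 likewise gives $R_n^c=\widetilde O((d+K)^2/\Delta_c)$ for $\chi=1$ without exogeneity. This is the rate asked about in [CMB20].

*Proof of Theorem 4.* Inequality (7) is proved in Appendix A.

Given $\mathcal F_\tau$, the remaining rounds form an instance satisfying (3). Pad it to length $n$ with independent draws from the law of round $1$. Regret is nonnegative in each round, so $\mathcal A$ contributes at most $2R_n^*$ in expectation. Since $\mathrm{reg}_t\le4$ and $\delta=1/n$, Theorem 3(b) gives
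$$\mathbb ER_n^c\le2R_n^*+C\ell^4\sqrt{n\mathcal W}+4 .$$
By (4), $\mathcal W\le K+\sqrt d\min\{K,d\}\le K+d\sqrt{\min\{K,d\}}$. Now apply (7). ∎

## 6 Discussion

Logarithmic regret on simple instances does not require well-conditioned contexts. Three limitations remain.

- For exogenous contexts with $\min\{\varrho,K\}>\sqrt d$ and $K<d^{3/2}$, we do not know whether (2) can be lowered to $\sqrt{(K+d)n}$. Theorem 4 concerns the larger class of context processes.
- Checking (B) by enumeration takes exponential time. Setting $q^j_{i,t}=0$ removes the audits and makes the selection procedure polynomial time. By Step (i), Theorem 3 then holds with $\mathcal W=K+\kappa\sqrt d$, which loses nothing when $K\le d$.
- We have not optimized constants or logarithms. The constant in Theorem 3(a) is larger than that of UCB.

## Appendix A: Omitted Proof Details

### Proof of Lemma 1

In a blind pull of arm $i$, the variable $f_{i,t}\in[-1,1]$ is conditionally centered. So $g_{i,t}-\mu_i$ has variance proxy $2$. Lemma 9(i) with $x=\ell$ and $\gamma=\sqrt{\ell/2^r}$ bounds the error of $\hat\mu_{i,r}$ by $2\sqrt{\ell/2^r}=h_r/8$. Take a union bound over arms and stages.

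By (5), an arm removed after stage $r$ has $\Delta_i>\frac54h_r-\frac14h_r=h_r$. In particular, an arm of largest bias is never removed. A survivor therefore has $\Delta_i\le\frac32h_r\le3h_{r+1}$. Finally, $\Delta_i\le2\le3h_0$ for all $i$. ∎

### Proof of Lemma 2

Condition on the start of a stage and drop the index $r$. Put
$$\bar\Sigma:=|B|^{-1}\sum_{i\in B}\Sigma_i,\qquad\Gamma:=\bar\Sigma+\lambda I,\qquad\psi:=\bar\Sigma\theta^* .$$
In each block, the conditional covariances of the played contexts add up to $N\bar\Sigma$.

**Step (i)** *(Covariances).* The increments $\Gamma^{-1/2}(\alpha\alpha^\top-\Sigma_{I_t})\Gamma^{-1/2}$ have norm at most $1/\lambda$. Their conditional second moments add up, over a block, to at most $(N/\lambda)I$. Apply Theorem 10 with $u=N/2$. Except with probability $2de^{-3N\lambda/28}\le2de^{-\ell}$, the block average $\hat\Sigma$ of $\alpha\alpha^\top$ satisfies
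$$\tfrac12\Gamma\preceq\hat\Sigma+\lambda I\preceq\tfrac32\Gamma.\tag{15}$$
Assume (15) for all three blocks. Then $W\preceq2\Gamma^{-1}$. Together with $\Sigma_i\preceq\chi\bar\Sigma$, this proves claim 1.

**Step (ii)** *(One direction).* Let $a$ be known at the start of a block, with $\|a\|_\Gamma=1$. Then $\|a\|\le\lambda^{-1/2}$.

The variables $(\mu_{I_t}+f_{I_t,t})\langle a,\alpha\rangle$ have conditional means adding up to $N\langle a,\psi\rangle$. Their conditional variances add up to at most $4N$. After centering they are bounded by $4\lambda^{-1/2}$. By Theorem 10, their sum deviates by at most $4\sqrt{N\ell}$, except with probability $2e^{-\ell}$.

By (15), $\sum\langle a,\alpha\rangle^2\le3N/2$. Lemma 9(i) then gives $|\sum\eta\langle a,\alpha\rangle|\le\sqrt{3N\ell}$, except with probability $2e^{-\ell}$. So the block average $\bar b$ of $g\alpha$ satisfies
$$|\langle a,\bar b-\psi\rangle|\le\varepsilon\|a\|_\Gamma.\tag{16}$$

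**Step (iii)** *(The test).* Use (16) in the second block for $a=W\psi$ and $a=\Gamma^{-1/2}e_k$, $k\in[d]$. Use it in the third block for $a=Wb$. The total failure probability for the stage is at most $(6d+4(d+2))e^{-\ell}\le18de^{-\ell}$.

Write $y:=\|\psi\|_W$. Since $\|Wv\|_\Gamma\le\sqrt2\|v\|_W$, we obtain
$$|\psi^\top W(b-\psi)|\le2\varepsilon y,\qquad\|b-\psi\|_W\le\sqrt{2d}\,\varepsilon,\qquad|b^\top W(b'-\psi)|\le2\varepsilon\|b\|_W .$$
If $\theta^*=0$, then $\psi=0$ and the last inequality gives claim 2.

If (A) holds, then
$$y^2-2\varepsilon y\le b^\top W\psi\le4\varepsilon\|b\|_W\le4\varepsilon y+6\sqrt d\,\varepsilon^2 .$$
Using $6\varepsilon y\le y^2/2+18\varepsilon^2$, we get $y^2\le48\sqrt d\,\varepsilon^2$. Moreover,
$$\|\theta^*\|_\Gamma=\|\psi+\lambda\theta^*\|_{\Gamma^{-1}}\le\sqrt{3/2}\,y+\sqrt\lambda .$$
Hence $\|\theta^*\|_\Gamma^2\le3y^2+2\lambda\le145\sqrt d\,\varepsilon^2\le\frac23D^2$. Claim 3 follows from $W^{-1}\preceq\frac32\Gamma$ and $\bar\Sigma\preceq\Gamma$. ∎

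### Proof of Lemma 8

Let $p=d+K$, $\phi_{i,t}=(\alpha_{i,t},e_i)$ and $w=(\theta^*,\mu)$. Then $\|\phi_{i,t}\|^2\le2$ and $\|w\|^2\le p$. Each layer $l=0,\dots,\lceil\log_2n\rceil$ keeps its own data set $\Psi_l$, matrix $V_l=I/p+\sum_{\Psi_l}\phi\phi^\top$, and ridge estimate $\hat w_l$.

A round starts at layer $0$ with all arms as candidates. If a candidate has $\beta\|\phi_{i,t}\|_{V_l^{-1}}>2^{-l}$, play the first such arm and add the round to $\Psi_l$. Otherwise discard the candidates whose estimate trails the best candidate's by more than $2^{1-l}$, and go to the next layer. After the last layer, play any candidate.

We need $|\langle\hat w_l-w,\phi_{i,t}\rangle|\le\beta\|\phi_{i,t}\|_{V_l^{-1}}$ for all $i,t,l$. The ridge bias contributes at most $\|\phi_{i,t}\|_{V_l^{-1}}$.

For exogenous contexts, realize the noise as a separate i.i.d. sequence for each layer. The features in $\Psi_l$ depend only on the contexts and on the sequences of lower layers. A sub-Gaussian tail bound and a union bound show that $\beta=1+\sqrt{2\ell}$ suffices. For arbitrary contexts, $\log(\det V_l/\det(I/p))\le p\log(1+2n)\le p\ell$, so Theorem 11 shows that $\beta=1+\sqrt{(p+2)\ell}$ suffices. In both cases the failure probability is at most $2Kn\ell e^{-\ell}\le\delta/2$.

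On this event an optimal arm is never discarded. Rounds in $\Psi_l$ have regret at most $8\cdot2^{-l}$, and the other rounds have regret at most $4/n$. Each addition to $\Psi_l$ multiplies $\det V_l$ by at least $1+4^{-l}/\beta^2$, so $|\Psi_l|\le2\beta^24^lp\ell$. Therefore $\sum_t\mathrm{reg}_t^2\le C\beta^2p\ell^2$. ∎

### Proof of the lower bound (7)

The noise is standard Gaussian throughout. With $\theta^*=0$ and $n\ge K$, the classical bound for $K$-armed bandits gives $R_n^*\ge c\sqrt{Kn}$ [LS20, Theorem 15.2].

The bound $R_n^*\ge c\sqrt{dn}$ is also standard, and we include the argument. Take $\mu_1=\mu_2=1$, and $\mu_i=-1$ otherwise. Draw the contexts independently and uniformly from $\{\pm e_k\}$. Draw $\theta^*$ uniformly from $\{\pm\epsilon\}^d$, where $\epsilon^2=d/(100n)$.

The mutual information between $\theta^*$ and the history is at most $n\epsilon^2/2$. The coordinates of $\theta^*$ are independent, so by Pinsker's inequality the posterior mean $\bar\theta$ has $\mathbb E\|\bar\theta\|^2\le n\epsilon^4=d\epsilon^2/100$. The learner's expected reward in a round is thus at most $1+2\mathbb E|\langle\bar\theta,\alpha_{1,t}\rangle|\le1+\epsilon/5$. The best arm earns $1+\epsilon/2$ on average, so the regret is at least $0.3\,\epsilon n$.

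Put $m:=\min\{K,d-1\}$, and let $C_0$ be a large absolute constant. These two bounds imply (7) if $m<C_0\log(2d)$. It remains to prove
$$R_n^*\ge c\sqrt{nd\sqrt m}\qquad\text{when }m\ge C_0\log(2d).$$
Below, $o(1)$ denotes a quantity that tends to $0$ uniformly as $C_0\to\infty$. Steps (ii), (iv) and (v) follow the approach of [Jin26].

Set
$$Q=\Big\lfloor\frac{d-1}m\Big\rfloor,\quad J=\lfloor\sqrt m\rfloor,\quad L=\Big\lfloor\frac n{QJ}\Big\rfloor,\quad a=m^{1/4},\quad s^2=\frac{\sqrt m}{576L},\quad\gamma=\frac1{2\sqrt{2d}}.$$
Since $n\ge d^6$, we have $L\ge n/(2QJ)\ge n\sqrt m/(2d)$ and $2sd\le\gamma/2$.

**Step (i)** *(Contexts with fixed covariance).* Let $x_1,\dots,x_K\in\mathbb R^{d-1}$ satisfy $\|x_i\|^2\le2$. Independently for each arm and round, set $\alpha_{i,t}=(z,w)/\sqrt{2d}$, with two equally likely cases.

- The arm is *on*: $w=1$ and $z=\pm x_i$, with a fair sign.
- The arm is *off*: $w=-1$ and $z=(2I-x_ix_i^\top)^{1/2}\xi$, with $\xi$ uniform on $\{\pm1\}^{d-1}$.

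Whatever the $x_i$ are, $(z,w)$ is centered, has covariance $I$ and has variance proxy $2$. Its squared norm is at most $2d$. So (3) holds with $\Sigma_i=I/(2d)$, and $\varrho\le2$.

Take $\mu=0$ and $\theta^*=(s\sqrt{2d}\,\vartheta,\frac12)$, where $\vartheta\sim\mathcal N(0,I_{d-1})$. The mean reward is $s\langle\vartheta,z\rangle+\gamma w$. The event $V=\{\|\vartheta\|^2\le2d\}$ has probability $1-o(1)$. On $V$ we have $\|\theta^*\|\le1$, and every on arm beats every off arm by at least $\gamma$.

**Step (ii)** *(Episodes).* Choose $Q$ disjoint groups of $m$ coordinates. Give each group $J$ episodes of $L$ rounds. Let $\Pi$ be the projection onto the current group.

Let $\mathcal G$ consist of the observed history before the current episode, together with the vectors and hidden indices of earlier episodes. We maintain that $\vartheta\mid\mathcal G\sim\mathcal N(\bar\vartheta,S)$ with $S\preceq I$.

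Draw a hidden index $k$ uniformly from $[m]$. Put $\vartheta_k=\vartheta$, and draw the other $\vartheta_i$ independently from $\mathcal N(\bar\vartheta,S)$. With independent $G_i\sim\mathcal N(0,\Pi)$, set
$$x_i=\frac{G_i}{\sqrt m}+\frac am\Pi(\vartheta_i-\bar\vartheta),\qquad i\in[m].$$
Given $\mathcal G$, the columns of $X=(x_1,\dots,x_m)$ are i.i.d. centered Gaussians with covariance at most $(1+m^{-1/2})\Pi/m$, and $X$ is independent of $k$.

Call the episode *regular* if $\|X\|_{op}\le3$ and $\max_i\|x_i\|^2\le2$. By standard Gaussian norm bounds, this has probability $1-o(1)$. A regular episode uses these vectors in Step (i). Zero vectors are used for arms $i>m$, in irregular episodes and in leftover rounds.

Given $k$, the vector $x_k$ is a linear Gaussian observation of $\vartheta$. The other columns carry no information. Thus
$$\vartheta\mid(\mathcal G,X,k)\sim\mathcal N(\bar\vartheta+aS_+x_k,\ S_+),\qquad S_+^{-1}=S^{-1}+\frac{a^2}m\Pi.\tag{17}$$
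Each reward adds $s^2z_tz_t^\top$ to the precision, where $z_t$ belongs to the played arm. This maintains the Gaussian form.

Once $\vartheta\in V$, the hidden indices and the Gaussian seeds are fixed, the $x_i$ are functions of the past, and we have a valid instance. The worst-case expected regret $R$ of the learner is therefore at least $\mathbb E[R_n^c\,\mathbb I_V]$. We may assume $R\le\sqrt{nd\sqrt m}$.

**Step (iii)** *(Few off arms are played).* Let $U$ be the event that at most $L/d$ rounds play an off arm. All arms are off with probability at most $2^{-m}$. On $V$, playing an off arm in any other round costs at least $\gamma$. By Markov's inequality,
$$\mathbb P(V\setminus U)\le\frac dL\Big(n2^{-m}+\frac R\gamma\Big)\le C\Big(d^22^{-m}+\frac{d^3}{m^{1/4}\sqrt n}\Big)=o(1).$$
On $U$, at the start of every episode,
$$\operatorname{tr}(\Pi S^{-1})\le m+Ja^2+s^2(2JL+2L)\le3m .$$
Since $S_{ll}\ge1/(S^{-1})_{ll}$, it follows that $\operatorname{tr}(\Pi S)\ge m/3$.

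**Step (iv)** *(The hidden arm is better).* Fix an episode. We have
$$\langle\vartheta,x_k\rangle-\frac am\operatorname{tr}(\Pi S)=\frac{\langle\vartheta,G_k\rangle}{\sqrt m}+\frac am\Big(\|\Pi(\vartheta-\bar\vartheta)\|^2-\operatorname{tr}(\Pi S)\Big)+\frac am\langle\Pi\bar\vartheta,\vartheta-\bar\vartheta\rangle .$$
The three terms have second moments at most $1$, $2a^2/m$ and $a^2/m$. By Chebyshev's inequality and Step (iii), $\langle\vartheta,x_k\rangle\ge a/4$ with probability $1-o(1)$.

With probability $1-o(1)$ we also have $\|\Pi\vartheta\|^2\le2m$. In that case, given $(\mathcal G,\vartheta,k)$, each $\langle\vartheta,x_i\rangle$ with $i\ne k$ is a centered Gaussian of variance at most $4$. So all of them lie in $[-a/8,a/8]$ with probability $1-o(1)$.

**Step (v)** *(The hidden arm is seldom played).* Fix a round $t$ of the episode, and put $\zeta:=\vartheta-\bar\vartheta-aS_+x_k$. Condition on $(\mathcal G,X,\zeta)$, with $X$ regular. By (17), $k$ is still uniform.

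Stop the episode just before the learner would see the reward of an off arm in excess of the total allowance $L/d$. Let $P_k$ be the law of the stopped episode given $k$. Let $P_0$ be its law when $\vartheta$ is replaced by $\bar\vartheta+\zeta$. The observed rounds $u$ satisfy $\sum_u\|z_u\|^2\le4L$. Therefore
$$\frac1m\sum_k\mathrm{KL}(P_0\|P_k)=\frac{s^2a^2}{2m}\,\mathbb E_0\sum_u\|X^\top S_+z_u\|^2\le\frac{18s^2a^2L}m=\frac1{32}.$$
Let $E_k$ be the event that the stopped episode reaches round $t$ and $A_t=k$. These events are disjoint. Pinsker's inequality gives $\frac1m\sum_kP_k(E_k)\le\frac1m+\frac18$.

**Step (vi)** *(Conclusion).* In round $t$, arm $k$ is on with a positive sign with probability $1/4$. So with probability at least $\frac14-\frac18-o(1)\ge\frac1{10}$, all of the following hold:

- arm $k$ is on with a positive sign, and $A_t\ne k$;
- the episode is regular;
- $V$ and the conclusions of Step (iv) hold.

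In that case $\mathrm{reg}_t\ge sa/8$. Summing over the $QJL$ rounds,
$$R\ge\frac{QJL\,sa}{80}\ge c\sqrt{QJmn}\ge c'\sqrt{nd\sqrt m}.\qquad\blacksquare$$

## Appendix B: Concentration Inequalities and Technical Results

**Lemma 9.** *Let the sequences below be adapted to a filtration.*

*(i) Suppose that $X_t$ is conditionally centered and sub-Gaussian with predictable variance proxy $v_t$. For fixed $\gamma,x>0$, with probability at least $1-2e^{-x}$, all partial sums satisfy $|\sum X_t|\le\frac\gamma2\sum v_t+x/\gamma$.*

*(ii) Suppose that $Y_t\in[0,1]$ has conditional mean $p_t$. With probability at least $1-2e^{-\ell}$, all partial sums satisfy $\sum Y_t\le2\sum p_t+\ell$ and $\sum p_t\le2\sum Y_t+2\ell$.*

*Proof.* Apply Ville's maximal inequality to the supermartingales $\exp\sum(\pm\gamma X_t-\gamma^2v_t/2)$, $\exp\sum(Y_t-2p_t)$ and $\exp\sum(p_t/2-Y_t)$. ∎

**Theorem 10** (Matrix Freedman inequality [Tro11]). *Let $X_t$ be symmetric $p\times p$ martingale differences with $\|X_t\|_{op}\le b$ and $\sum_t\mathbb E_{t-1}X_t^2\preceq vI$ almost surely. Then some partial sum has operator norm at least $u$ with probability at most $2p\exp\big(-\frac{u^2/2}{v+bu/3}\big)$.*

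**Theorem 11** ([APS11, Theorem 1]). *Let $\phi_t$ be predictable vectors, and let $\eta_t$ be conditionally $1$-sub-Gaussian. Let $V_t=V_0+\sum_{u\le t}\phi_u\phi_u^\top$ with $V_0\succ0$ fixed. With probability at least $1-e^{-\ell}$, for all $t$,*
$$\Big\|\sum_{u\le t}\eta_u\phi_u\Big\|_{V_t^{-1}}^2\le2\ell+\log\frac{\det V_t}{\det V_0}.$$
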